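\documentclass[11pt,reqno]{amsart}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\bbR{\mathbb R}
\def\bbZ{\mathbb Z}
\def\bbC{\mathbb C}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\begin{document}
\title{Gabor Phase Retrieval on Spirals and Curved Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No lattice determines all signals in $L^2(\mathbb R)$ from the magnitudes
of their Gabor transforms. We show that slowly curving a fine lattice
restores uniqueness while the density stays finite. The criterion is that
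no integer combination of the curvilinear coordinates be too close to a
harmonic function. We deduce that, for every $a$ below an absolute
constant, the Fermat spiral $\{a\sqrt\ell\,e^{2\pi i\ell\alpha}:\ell\ge1\}$
does Gabor phase retrieval if and only if $\alpha$ is irrational. This
includes the sunflower pattern, which is uniformly discrete. Fine grids of
concentric rings also do phase retrieval. For $\nu\ne1/2$, the spiral
$\{a\ell^\nu e^{2\pi i\ell\alpha}:\ell\ge1\}$ does phase retrieval exactly
when $\nu<1/2$ and $\alpha$ is irrational.
\end{abstract}

\maketitle

\section{Introduction and main results}

We ask which prescribed sets of finite density determine a signal from the
magnitude of its Gabor transform. Lattices never do. Our main result is a
criterion for sets that look more and more like a lattice as one moves to
infinity. It is stated in terms of the Laplacians of their coordinate
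functions, and it leads to an arithmetic classification of fine Fermat
spirals.

Let $\varphi(x)=e^{-\pi x^2}$. The Gabor transform of $f\in L^2(\bbR)$ is
\[
 V_\varphi f(t,\omega)=\int_\bbR f(x)\varphi(x-t)e^{-2\pi ix\omega}\,dx .
\]
We identify $(t,\omega)$ with $t+i\omega$. A set $\Lambda\subset\bbC$
\emph{does Gabor phase retrieval} if any $f_1,f_2\in L^2(\bbR)$ with
$|V_\varphi f_1|=|V_\varphi f_2|$ on $\Lambda$ differ by a unimodular
constant factor.

Lattices fail for the Gaussian \cite{AW} and for every other window
\cite{GL22,GL23}, although they can succeed with four windows
\cite{GLRb,SZ}. Grohs and Liehr \cite{GL25} proved uniqueness on fine
square-root lattices. Chen, Lu and Sun \cite{CLS} then classified all
power lattices $a\bbZ^\nu\times b\bbZ^\nu$, where
$\bbZ^\nu=\{\pm m^\nu:m=0,1,\dots\}$. They showed that for $1/2<\nu<1$
the slow variation of the spacing is enough to force uniqueness. Their
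argument takes place on a disk that contains many samples but no zeros of
the entire functions involved. Such disks exist because the spacing tends
to zero, so the sets obtained have infinite density.

Phase retrieval sets of finite density are also known. Those of Grohs,
Liehr and Rathmair \cite{GLRa} are not uniformly discrete. De Dios Pont,
Greilhuber, Liehr and Taylor \cite{DGLT} proved that uniformly discrete
ones exist, for a class of windows and in every dimension, by a random
selection of points in annuli. Their method does not decide whether a
given set works.

We show that the mechanism found in \cite{CLS} survives at finite density.
For $a,\nu>0$ and $\alpha\in\bbR$, consider the spiral
\[
 \mathcal S_\nu(a,\alpha)=\{a\ell^\nu e^{2\pi i\ell\alpha}:\ell=1,2,\dots\}.
\]
The Fermat spiral $\mathcal S_{1/2}(a,\alpha)$ has
$\lfloor R^2/a^2\rfloor$ points in the disk $|z|\le R$.

\begin{theorem}\label{thm:fermat}
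There is an absolute constant $a_0>0$ such that, for $0<a\le a_0$, the
spiral $\mathcal S_{1/2}(a,\alpha)$ does Gabor phase retrieval if and only
if $\alpha$ is irrational. For $a>1$ it fails for every $\alpha$.
\end{theorem}

The constant $a_0$ does not depend on $\alpha$, and no Diophantine
condition is imposed. By a theorem of Akiyama \cite{Aki}, the spiral is
uniformly discrete and relatively dense when $\alpha$ is badly
approximable. The choice $\alpha=(\sqrt5-1)/2$ gives Vogel's sunflower
pattern \cite{Vogel}. For the other exponents the scale plays no role.

\begin{theorem}\label{thm:power}
Let $a,\nu>0$ with $\nu\ne1/2$. Then $\mathcal S_\nu(a,\alpha)$ does Gabor
phase retrieval if and only if $\nu<1/2$ and $\alpha$ is irrational.
\end{theorem}

Spirals and power lattices are \emph{curved lattices}: locally they have
the form $\Phi^{-1}(\bbZ^2)$ for a smooth map $\Phi=(\Phi_1,\Phi_2)$.
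For homogeneous $\Phi$, a computation at a single point is enough to
guarantee uniqueness.

\begin{theorem}\label{thm:hom}
Let $\Phi$ be a smooth map from an open sector with vertex $0$ to
$\bbR^2$, homogeneous of degree $\beta\ge1$. Suppose that at some point
\begin{equation}\label{eq:curv}
 \det D\Phi\ne0\quad\text{and}\quad
 \Delta\Phi_1\,\nabla\Delta\Phi_2-\Delta\Phi_2\,\nabla\Delta\Phi_1\ne0 .
\end{equation}
Then $a\,\Phi^{-1}(\bbZ^2)$ does Gabor phase retrieval for every $a>0$ if
$\beta>1$, and for all sufficiently small $a>0$ if $\beta=1$.
\end{theorem}

For $\Phi=((x/a)^{1/\nu},(y/b)^{1/\nu})$, condition \eqref{eq:curv} holds
unless $\nu=1/2$ or $\nu=1$. This recovers the uniqueness part of
\cite[Theorem~1.3]{CLS} for $\nu\ne1/2$ and accounts for the two
exceptional exponents. The case $\beta=1$ covers uniformly discrete sets
such as the following.

\begin{corollary}\label{cor:rings}
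Let $K$ be a positive integer. For all sufficiently small $a>0$, the set
$\{am\,e^{2\pi il/(Km)}:m\ge1,\ 0\le l<Km\}$ does Gabor phase retrieval.
\end{corollary}

Fermat spirals and concentric rings are standard alternatives to raster
scans in ptychography \cite{Huang}. There they position a probe in the
object plane, whereas here they lie in the time-frequency plane.

The general criterion is as follows. Write $D(z,r)$ for the open disk with
center $z$ and radius $r$, and $D_r=D(0,r)$.

\begin{theorem}\label{thm:main}
For all integers $M,N\ge1$ there is $h_0>0$ with the following property.
Let $\Lambda\subset\bbC$ be countable. Suppose that for each $R$ in an
unbounded set of positive numbers there are a number $n\ge R/h_0$, a disk
$\Omega\subset D_1$ of radius at least $1/M$, and a smooth map
$\Phi:\Omega\to\bbR^2$ such that
\begin{enumerate}
\item $R\zeta\in\Lambda$ whenever $\zeta\in\Omega$ and
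$n\Phi(\zeta)\in\bbZ^2$;
\item $D\Phi$, $(D\Phi)^{-1}$ and $D^2\Phi$ have norm at most $M$, and
each higher derivative of $\Phi$ is bounded independently of $R$;
\item outside a subset of $\Omega$ whose area tends to $0$ as
$R\to\infty$,
\[
 |j\cdot\Delta\Phi|\ge n^{-N}\quad\text{for all }j\in\bbZ^2
 \text{ with }0<|j|\le n .
\]
\end{enumerate}
Then $\Lambda$ does Gabor phase retrieval.
\end{theorem}

Some condition like (iii) is needed. If $j\cdot\Phi=\im g$ with $g$
holomorphic, then $e^{\pi g}$ is real on $\Phi^{-1}(\bbZ^2)$. Linear $g$
gives the counterexamples on lattices, and quadratic $g$ gives those of
\cite{CLS} on square-root lattices.

We outline the proofs. A failure of uniqueness produces a nonconstant
meromorphic function $Q$ that is real at the samples. At finite density
its poles may come within a bounded distance of every point, so they
cannot be avoided. In Section~\ref{sec:local} we normalize $Q$ on large
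disks that contain poles. This develops the first two steps in the proof
of \cite[Lemma~5.1]{CLS}.

Section~\ref{sec:lattice} treats a linear problem. Real combinations of
the exponentials that are real on a lattice underlie the counterexamples
in \cite{AW,GL23}. We prove a stable converse for polyanalytic functions
of small type, by a weak-limit argument in the style of Beurling.

Section~\ref{sec:curved} proves Theorem~\ref{thm:main}. We cancel the
poles of $Q$ with a real exponential sum, found by counting parameters as
one does for auxiliary functions in transcendence theory. This lets us
expand $Q$ locally, with high accuracy, in the characters
$e^{i\pi nj\cdot\Phi}$ with real amplitudes. Each term is then almost
holomorphic on its own. Its phase must therefore be almost harmonic unless
its amplitude is small, and (iii) leaves only the constant term.

Section~\ref{sec:spirals} treats spirals. Theorem~\ref{thm:main} applies
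unless $\alpha$ is extremely well approximable. In that case we use
Schwarz reflection in three adjacent arms.

\section{Preliminaries}

We recall three standard tools. The letters $c$ and $C$ in estimates denote
positive constants that may change from line to line.

\subsection{The Bargmann transform}
Let $F^2(\bbC)$ be the space of entire functions that are square
integrable against $e^{-\pi|z|^2}$. Its elements are
$O(e^{\pi|z|^2/2})$. The Bargmann transform $\mathcal B$ maps $L^2(\bbR)$
unitarily onto $F^2(\bbC)$, and
$|V_\varphi f(z)|=2^{-1/4}e^{-\pi|z|^2/2}|\mathcal Bf(\bar z)|$; see
\cite[Chapter~3]{Gro}. The space $F^2(\bbC)$ is invariant under rotations
and under $F\mapsto F^*$, where $F^*(z)=\overline{F(\bar z)}$. The
reduction in \cite{CLS} therefore takes the following form.

\begin{proposition}[{\cite[Lemma~3.9]{CLS}}]\label{prop:real}
A countable set $\Lambda\subset\bbC$ fails Gabor phase retrieval if and
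only if there are linearly independent $U,V\in F^2(\bbC)$ such that
$U\overline V$ is real on $\Lambda$.
\end{proposition}

\subsection{The minimum modulus}

\begin{proposition}[{\cite[\S11.3]{Levin}}]\label{prop:cartan}
Let $0<\theta<1$. Suppose that $F$ is holomorphic with $|F|\le e^X$ on
$D_{6r}$, and that $|F(0)|\ge1$. Then $|F|\ge e^{-C_\theta X}$ on $D_r$
outside at most $CX$ disks whose radii add up to at most $\theta r$.
\end{proposition}

The disks come from Cartan's lemma applied to the zeros in $D_{2r}$, so
the bound on their number follows from Jensen's formula. For $\theta<1/4$,
some circle $|z|=s$ with $r/2<s<r$ misses all of them. By the maximum
principle, every $G$ holomorphic on $D_r$ satisfies
\begin{equation}\label{eq:division}
 \sup_{D_{r/2}}|G|\le e^{CX}\sup_{D_r}|FG| .
\end{equation}

\subsection{Polyanalytic functions}
Let $\mathcal P_m$ be the space of solutions of $\bar\partial^{m+1}G=0$ on
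$\bbC$. These are the functions $\sum_{j=0}^m\bar w^jG_j(w)$ with $G_j$
entire \cite{Balk}. The equation is elliptic, so we have the
\emph{interior estimates}
\[
 \|G\|_{C^s(D(w,1))}\le C_{m,s}\sup_{D(w,2)}|G| .
\]
In particular, locally bounded families in $\mathcal P_m$ are normal. Let
$\Pi_m$ be the space of polynomials of degree at most $m$ in each of $w$
and $\bar w$. A real-valued $G\in\mathcal P_m$ also satisfies
$\partial^{m+1}G=0$, and so it belongs to $\Pi_m$.

\section{Local form of a counterexample}\label{sec:local}

We first find points at which an entire function is controlled on all
scales at once.

\begin{lemma}\label{lem:good}
For each $\theta>0$ there is $C_\theta$ with the following property. Let
$F\not\equiv0$ be entire with $F(z)=O(e^{4|z|^2})$, and let $R$ be
sufficiently large. For all $z_0\in D_R$ outside a set of area
$\theta R^2$, we have $F(z_0)\ne0$, the number $\lambda_F=F'(z_0)/F(z_0)$
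satisfies $|\lambda_F|\le C_\theta R$, and
\[
 |F(z_0+z)e^{-\lambda_Fz}|\le|F(z_0)|\,e^{C_\theta|z|^2},\qquad|z|\le R .
\]
\end{lemma}

\begin{proof}
By Jensen's formula, $F$ has at most $CR^2$ zeros $a_j$ in $D_{8R}$.
As in \cite[Lemma~4.2]{CLS}, put $G=F/\prod_j((z-a_j)/8R)$. The maximum
principle on $D_{16R}$ gives $\log|G|\le CR^2$ there, and $|G(0)|$ is
bounded below independently of $R$. Write $G=e^H$ on $D_{8R}$. The
Borel--Carath\'eodory and Cauchy inequalities give $|H'|\le CR$ and
$|H''|\le C$ on $D_{2R}$. These constants are absolute once $R$ is large.

Put $b_j=a_j-z_0$. The Hardy--Littlewood maximal operator and the maximal
truncated singular integral with kernel $z^{-2}$ are of weak type $(1,1)$
\cite[Chapters~I and~II]{Stein}. These bounds pass to finite sums of point
masses by smoothing and Fatou's lemma. Also, the mean of
$\sum_j|b_j|^{-1}$ over $z_0\in D_R$ is at most $CR$. Hence, outside a set
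of area $\theta R^2$ and for all $s>0$,
\[
 \#\{j:|b_j|\le s\}\le C_\theta s^2,\qquad
 \Big|\sum_{|b_j|>s}b_j^{-2}\Big|\le C_\theta,\qquad
 \sum_j|b_j|^{-1}\le C_\theta R .
\]
The last inequality bounds $\lambda_F=H'(z_0)-\sum_jb_j^{-1}$. For
$|z|\le R$,
\[
 \log\Big|\frac{F(z_0+z)e^{-\lambda_Fz}}{F(z_0)}\Big|
 \le C|z|^2+\sum_j\Big(\log\Big|1-\frac z{b_j}\Big|+\re\frac z{b_j}\Big).
\]
A term with $|b_j|\le2|z|$ is at most $2|z/b_j|$. Any other term equals
$-\frac12\re(z/b_j)^2+O(|z/b_j|^3)$. By the first two inequalities, each
group contributes at most a constant multiple of $|z|^2$.
\end{proof}

Suppose now that $\Lambda$ fails Gabor phase retrieval, and take $U,V$
from Proposition~\ref{prop:real}. The Wronskian $W=U'V-UV'$ is not
identically zero, and Lemma~\ref{lem:good} applies to $V$ and $W$. Let
$z_0$ lie outside both exceptional sets. Given $h>0$, put $n=R/h$, take
any $\varepsilon\ge3C_\theta h^2$, and define
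\begin{gather*}
 Q(z)=\frac{U(z_0+hz)}{V(z_0+hz)},\qquad\lambda=h(\lambda_W-2\lambda_V),\\
 V_0(z)=\frac{V(z_0+hz)}{V(z_0)}e^{-\lambda_Vhz},\qquad
 W_0(z)=\frac{W(z_0+hz)}{W(z_0)}e^{-\lambda_Whz}.
\end{gather*}
Then $Q'=c_1e^{\lambda z}W_0/V_0^2$ for a constant $c_1\ne0$. We have
$V_0(0)=W_0(0)=1$, $V_0'(0)=0$, and
\begin{equation}\label{eq:frame}
 |\lambda|\le\varepsilon n,\qquad
 |V_0(z)|,\ |W_0(z)|\le e^{\varepsilon|z|^2}\quad(|z|\le n).
\end{equation}
We call $z$ a \emph{node} if $z_0+hz\in\Lambda$.

\begin{lemma}\label{lem:normal}
Let $M_1\ge1$ and $1\le\rho\le n/60$. Suppose that each disk
$D(\zeta,\rho)$ with $|\zeta|=5\rho$ contains a set of at least
$\rho^2/M_1$ nodes, at most $M_1(1+\rho s)$ of which lie in any disk of
radius $s\le\rho$. If $\varepsilon$ is small in terms of $M_1$, then there
are $c_0\in\bbR$, $\gamma\ne0$ and an entire function $U_0$ such that
\begin{gather}
 Q=c_0+\gamma e^{\lambda z}\frac{U_0}{V_0},\qquad
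 Q'=\gamma(1+|\lambda|)e^{\lambda z}\frac{W_0}{V_0^2},\label{eq:normal}\\
 \max_{|z|\le1}|U_0|\ge1,\qquad
 \sup_{D_\rho}|U_0|\le C\rho\,e^{C\varepsilon\rho^2},\label{eq:U0}
\end{gather}
where $C$ depends only on $M_1$. Moreover,
$\gamma e^{\lambda z}U_0\overline{V_0}$ is real at every node.
\end{lemma}

\begin{proof}
After a rotation we may assume $\lambda\ge0$. By
Proposition~\ref{prop:cartan}, $|V_0|\ge e^{-C\varepsilon\rho^2}$ on
$D_{9\rho}$ outside at most $C\varepsilon\rho^2$ disks of total radius at
most $\rho/(4M_1^2)$. Choose $x_1,x_2,y_1,y_2\in(3\rho,4\rho)$ and
$x_3\in(6\rho,7\rho)$ so that these disks miss the boundaries of
\[
 S_1=[-x_1,x_2]\times[-y_1,y_2],\qquad S_2=[-x_3,-x_1]\times[-y_1,y_2].
\]
The function
\[
 c_1^{-1}e^{-\lambda z}V_0(z)V_0(\zeta)\bigl(Q(z)-Q(\zeta)\bigr)
 =V_0(z)V_0(\zeta)\int_\zeta^ze^{\lambda(s-z)}\frac{W_0(s)}{V_0(s)^2}\,ds
\]
is entire in $(z,\zeta)$. For $z\in\partial S_1$ and
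$\zeta\in\partial S_2$, we can integrate along a path in
$\partial S_1\cup\partial S_2$ on which $\re s\le\re z$. The function is
therefore at most $C\rho e^{C\varepsilon\rho^2}$ in modulus there. The
maximum principle extends this bound to $S_1\times S_2$.

The exceptional disks cover at most
$M_1C\varepsilon\rho^2+\rho^2/(4M_1)<\rho^2/M_1$ of the given nodes in
$D(-5\rho,\rho)\subset S_2$. Let $\zeta$ be an uncovered one, and put
$c_0=Q(\zeta)\in\bbR$. The entire function
$\widetilde U=c_1^{-1}e^{-\lambda z}V_0(Q-c_0)$ then satisfies
$|\widetilde U|\le C\rho e^{C\varepsilon\rho^2}$ on $D_{3\rho}$.
Differentiation gives
\begin{equation}\label{eq:ode}
 \widetilde U'V_0-\widetilde UV_0'+\lambda\widetilde UV_0=W_0 .
\end{equation}
By Cauchy's estimate, $\lambda\widetilde UV_0$ obeys a bound of the same
form on $D_{2\rho}$. By \eqref{eq:division}, so does $\lambda\widetilde U$
on $D_\rho$.

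Set $U_0=(1+|\lambda|)\widetilde U$ and $\gamma=c_1/(1+|\lambda|)$. This
gives \eqref{eq:normal} and the upper bound in \eqref{eq:U0}. At the
origin, \eqref{eq:ode} reads $U_0'(0)+\lambda U_0(0)=1+|\lambda|$, which
gives the lower bound. Finally, $\gamma e^{\lambda z}U_0\overline{V_0}$ is
a positive multiple of the value of $(U-c_0V)\overline V$ at $z_0+hz$.
\end{proof}

\section{Functions that are real on a lattice}\label{sec:lattice}

In this section $L=T^{-1}\bbZ^2$, where $T$ is a real matrix with
$\|T\|,\|T^{-1}\|\le M$. Put
\[
 L^\circ=\{k\in\bbC:\im(\bar k\mu)\in\pi\bbZ\text{ for all }\mu\in L\},
 \qquad e_k(w)=e^{\bar kw}.
\]
Thus $e_k$ is real on $L$ for $k\in L^\circ$. All sums over $k$ run over
$L^\circ$. Let $\|G\|_\delta=\sup_w|G(w)|e^{-\delta|w|^2/2}$. Completing
the square and using that $\Pi_m$ has finite dimension, we obtain
\begin{equation}\label{eq:atom}
 |a(w)e_k(w)|\le C_m\|ae_k\|_\delta\,
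 e^{\delta|w|^2/2-|\delta w-k|^2/(4\delta)},\qquad a\in\Pi_m .
\end{equation}

\begin{lemma}\label{lem:linear}
There are $\delta_0,C>0$, depending only on $m$ and $M$, such that the
following hold for $0<\delta\le\delta_0$.
\begin{enumerate}
\item If $a_k\in\Pi_m$ and $s=\sup_k\|a_ke_k\|_\delta<\infty$, then
$A=\sum_ka_ke_k$ converges locally uniformly and
$C^{-1}s\le\|A\|_\delta\le Cs$.
\item Let $G\in\mathcal P_m$ satisfy $\|G\|_\delta<\infty$ and
$|\im G(\mu)|\le te^{\delta|\mu|^2/2}$ for all $\mu\in L$. Then there is a
sum $A$ as in \textup{(i)}, with every $a_k$ real-valued, such that
$\|G-A\|_\delta\le Ct$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale the variable so that the norm becomes $\|\cdot\|=\|\cdot\|_1$.
This replaces $L$ by $\sqrt\delta L$ and $L^\circ$ by
$L^\circ/\sqrt\delta$, and we keep the old names. The operators
\[
 \tau_uG(w)=G(w-u)e^{\bar uw-|u|^2/2}
\]
are isometries that preserve $\mathcal P_m$, and $\tau_{-u}\tau_u=I$. We
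have $a_ke_k=\tau_k\tilde a_k$ with $\tilde a_k\in\Pi_m$, and $\tilde a_k$
is real-valued exactly when $a_k$ is. Let $JG\in\Pi_m$ consist of the
terms $w^i\bar w^j$, $i,j\le m$, of the Taylor series of $G$ at $0$.
Define
\[
 \mathsf S(\tilde a_k)=\sum_k\tau_k\tilde a_k,\qquad
 \mathsf AG=(J\tau_{-k}G)_k .
\]
Give sequences in $\Pi_m$ the supremum norm. By \eqref{eq:atom} and the
interior estimates, both maps are bounded uniformly for $\delta\le1$. The
diagonal part of $\mathsf{AS}$ is the identity. The rest has norm at most
$C\sum_{k\ne0}e^{-|k|^2/8}$, which is less than $1/2$ for small $\delta$.
This proves (i).

For the same reason, $\re\mathsf{AS}$ is invertible on real-valued
sequences. So there is a sum $A$ with real-valued coefficients such that
$\re\mathsf A(G-A)=0$. Since $A$ is real on $L$, it remains to prove that
$\|G\|\le Ct$ whenever $\re\mathsf AG=0$ and $\delta$ is small.

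Otherwise there are $\delta_j\to0$, $t_j\to0$, lattices $L_j$ and such
functions $G_j$ with $\|G_j\|=1$. Choose $u_j$ with
$|G_j(u_j)|e^{-|u_j|^2/2}\ge1/2$, and write $u_j=k_j+s_j$, where $k_j$ is
a nearest point of $L_j^\circ$. We pass to subsequences freely.

Suppose first that $s_j$ is bounded. The functions $H_j=\tau_{-k_j}G_j$
converge locally uniformly to some $H\in\mathcal P_m$ with $H\ne0$. They
satisfy $\re JH_j=0$, and $|\im H_j(w)|\le t_je^{|w|^2/2}$ on $L_j-k_j$.
These sets become dense, so $H$ is real-valued and lies in $\Pi_m$. Then
$H=JH=\re JH=0$, a contradiction.

Suppose next that $|s_j|\to\infty$. The functions
$K_j=\tau_{-s_j}\tau_{-k_j}G_j$ converge locally uniformly to some $K$
with $|K(0)|\ge1/2$, and
\begin{equation}\label{eq:osc}
 \bigl|\im\bigl(K_j(w)e^{i\im(\bar s_jw)}\bigr)\bigr|\le t_je^{|w|^2/2},
 \qquad w\in L_j-u_j .
\end{equation}
Since $|s_j|=\operatorname{dist}(s_j,L_j^\circ)$, there is a basis vector
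$b_j$ of $L_j$ with $|b_j|\le C\sqrt{\delta_j}$ and
\[
 d_j:=\operatorname{dist}(\im(\bar s_jb_j),\pi\bbZ)\ge c\sqrt{\delta_j}\,|s_j| .
\]
Put $\mu_j=\lceil\pi/(4d_j)\rceil b_j$. Then $\mu_j\to0$, while
$\im(\bar s_j\mu_j)$ stays at distance at least $\pi/4$ from $\pi\bbZ$.
Apply \eqref{eq:osc} at points $w_j\to0$ and at $w_j+\mu_j$. In the limit,
$K(0)$ lies on two different lines through the origin. Hence $K(0)=0$,
which is again a contradiction.
\end{proof}

The next lemma will allow us to divide by an exponential sum.

\begin{lemma}\label{lem:dominant}
Let $d,r\ge1$ and let $B=\sum_{|k|\le d}b_ke_k\not\equiv0$ have constant
coefficients. For all $w_1\in D_r$ outside a set of area $C_Mdr$, there is
$l\in L^\circ$ with $b_l\ne0$ and
\[
 \sum_{k\ne l}e^{|k-l|}\sup_{D(w_1,2)}\Big|\frac{b_ke_k}{b_le_l}\Big|\le\frac12 .
\]
\end{lemma}

\begin{proof}
Choose $t=t(M)$ so that $\sum_{k\ne0}e^{(1-t)|k|}\le1/2$. The function
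$u=\max_k\log|b_ke_k|$ is convex and $d$-Lipschitz, and almost everywhere
its gradient is the maximizing index. Its Hessian is a positive
semidefinite measure of mass at most $Cds$ on $D_s$. Hence
\[
 \int_{D_r}|\nabla u(w+v)-\nabla u(w)|\le C|v|\,d\,(r+|v|),\qquad v\in\bbC .
\]
Take the four vectors $v=(t+2)(\pm1\pm i)$. Since $L^\circ$ is separated,
for $w_1$ outside a set of area $C_Mdr$ the same index $l$ is maximizing
at all four points $w_1+v$. By convexity it is maximizing throughout
$D(w_1,t+2)$. Moving a point of $D(w_1,2)$ a distance $t$ in the direction
of $k-l$ shows that $|b_ke_k|\le e^{-t|k-l|}|b_le_l|$ on $D(w_1,2)$.
\end{proof}

\section{Curved lattices}\label{sec:curved}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $p=2N+6$, $m=p(p+2)$ and $m'=m+2p+2$. Fix $\delta>0$ so that
Lemma~\ref{lem:linear} applies both to $(m,\delta)$ and to $(m',2\delta)$.
These numbers depend only on $M$ and $N$.

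Suppose that $\Lambda$ fails Gabor phase retrieval. We take $h_0$ small in
terms of $M$ and $N$, and then $R$ large. We write $o(1)$ for a quantity
that can be made arbitrarily small in this way. The bounds for derivatives
of $\Phi$ of order three or more always occur with a spare negative power
of $n$, so they do not affect $h_0$.

\smallskip
\textit{Step 1. Local coordinates.}
Let $\Omega'$ be the disk concentric with $\Omega$ of half its radius.
Apply Lemma~\ref{lem:good} to $V$ and $W$ with $\theta$ small in terms of
$M$, and choose $z_0\in R\Omega'$ outside the exceptional sets. By the
maximal theorem we can also require that the exceptional set in (iii),
dilated by $R$, fills at most $1/100$ of every disk centered at $z_0$. We
use the notation of Section~\ref{sec:local} with $h=R/n\le h_0$ and
$\varepsilon=3C_\theta h_0^2$.

The derivatives of order $s$ of the map
$\widetilde\Phi(z)=n\Phi(z_0/R+z/n)$ are $O(n^{1-s})$, and it is a
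diffeomorphism on $D_{cn}$. Choose $z_*$ with $|z_*|\le C$ and
$\widetilde\Phi(z_*)\in\bbZ^2$. Put
\[
 T=D\widetilde\Phi(z_*),\qquad L=T^{-1}\bbZ^2,\qquad
 w=T^{-1}\bigl(\widetilde\Phi(z)-\widetilde\Phi(z_*)\bigr).
\]
Write the inverse map as $z=\Psi(w)=z_*+w+v(w)$. It sends points of $L$ to
nodes. The function $v$ and its first derivatives vanish at $0$, and its
derivatives of order $s\ge2$ are $O(n^{1-s})$. We pass freely between the
variables $z$ and $w$.

For $k\in L^\circ$ put $\theta_k=\im(\bar kw)$. Up to an additive
constant, $\theta_k=\pi j\cdot\widetilde\Phi$ for some $j\in\bbZ^2$ with
$|j|\asymp|k|$. Therefore
\begin{equation}\label{eq:lap}
 \Delta_z\theta_k=\frac\pi n\,j\cdot\Delta\Phi(z_0/R+z/n).
\end{equation}
Choose $k_0\in L^\circ$ with $|\bar k_0-\lambda|\le C$. By
\eqref{eq:frame}, $|k_0|\le2\varepsilon n$. The quadratic Taylor
polynomial of $\theta_{k_0}$ at $z_*$ is thus
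$\im H(z)+\frac\omega4|z-z_*|^2$, where
\[
 H(z)=\bar k_0(z-z_*)+H_2(z-z_*)^2,\qquad
 \omega=\Delta_z\theta_{k_0}(z_*),\qquad|H_2|+|\omega|\le C\varepsilon .
\]
Set
\[
 \eta=\max\{|\omega|,n^{-1/2}\},\qquad E=\log(1/\eta),\qquad
 r=(4pE/\delta)^{1/2},\qquad\rho=4r .
\]
Then $\eta=o(1)$ and $\rho=O(\sqrt{\log n})$. Call a quantity
\emph{moderate} if its modulus is at most $\eta^{-o(1)}$, and
\emph{negligible} if its modulus is at most $\eta^{p-o(1)}$. For example,
$e^{C\rho+C\varepsilon\rho^2}$ is moderate.

Define the real function
\[
 \psi=\theta_{k_0}-\im H=-\im\bigl(\bar k_0v+H_2(w+v)^2\bigr).
\]
Its quadratic Taylor polynomial at $w=0$ is $\omega|w|^2/4$, and its
derivatives of order $s\ge3$ are $O(n^{2-s})$ on $D_\rho$. Hence $v/\eta$
and $\psi/\eta$ are moderate in $C^2(D_\rho)$. Let $v^0$ and $\psi^0$ be
the Taylor polynomials of $v$ and $\psi$ of degree $p+2$ at $w=0$. Their
coefficients are $O(\eta)$, and $v-v^0$ and $\psi-\psi^0$ are negligible
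in $C^2(D_\rho)$.

The nodes $\Psi(\mu)$, $\mu\in L\cap D_{7\rho}$, satisfy the hypothesis of
Lemma~\ref{lem:normal} with $M_1$ depending only on $M$. With $c_0,\gamma$
and $U_0$ from that lemma, put
\[
 c_2=|\gamma e^{\lambda z_*}|,\qquad
 U_1=c_2^{-1}\gamma e^{\lambda z-H}U_0,\qquad Q_1=U_1/V_0 .
\]
Then $Q=c_0+c_2e^HQ_1$. The factor $U_1/U_0$ and its reciprocal are
moderate on $D_\rho$, and so are $U_0,U_1,V_0,W_0$. By \eqref{eq:normal},
\begin{equation}\label{eq:lower}
 |Q_1|\ge\eta^{o(1)}|U_0|,\qquad|Q_1'+H'Q_1|\ge\eta^{o(1)}|W_0|
 \qquad\text{on }D_\rho .
\end{equation}
The function $e^HU_1\overline{V_0}$ is real at the nodes, and
$\theta_{k_0}\in\pi\bbZ$ for $w\in L$. Thus
\begin{equation}\label{eq:realnodes}
 e^{-i\psi}(U_1\circ\Psi)\,\overline{V_0\circ\Psi}\ \text{ is real on }L\cap D_r .
\end{equation}

\smallskip
\textit{Step 2. Cancelling the poles.}
Put $V_*(w)=V_0(z_*+w)$. By Jensen's formula, $V_*$ has at most
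$C\varepsilon\rho^2$ zeros in $D(-z_*,2\rho)$. Divisibility by $V_*^p$ on
this disk amounts to at most $2pC\varepsilon\rho^2$ real linear
conditions. Hence, for $d=C(1+\sqrt\varepsilon\,r)$ with $C$ large, there
is a sum
\[
 B=\sum_{|k|\le d}b_ke_k,\qquad b_k\in\bbR,\quad\max_k|b_k|=1,
\]
such that $B_1=B/V_*^p$ is holomorphic on the disk. Since $d=o(r)$ and
$|B(w)|\le Cd^2e^{d|w|}$, the function $B$ is moderate there. By
\eqref{eq:division}, $B_1$ is moderate on $D(-z_*,\rho)$.

Let $X=V_*(w)-V_*(w+v)$ and $S=B_1\sum_{j=0}^{p-1}V_*(w)^{p-1-j}X^j$.
Since $V_0\circ\Psi=V_*-X$,
\begin{equation}\label{eq:telescope}
 S\cdot(V_0\circ\Psi)=B-B_1X^p ,
\end{equation}
and $B_1X^p$ is negligible in $C^1(D_r)$. Define
\[
 F=BS\,(U_1\circ\Psi)\,e^{-i\psi},\qquad
 \widetilde B=BS\,(V_0\circ\Psi).
\]
Then $\widetilde B-B^2$ is negligible in $C^1(D_r)$, and
\begin{equation}\label{eq:quotient}
 Q_1\circ\Psi=e^{i\psi}F/\widetilde B .
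\end{equation}
On $L\cap D_r$ we have $B=\overline B$. By \eqref{eq:telescope}, $F$
differs there by a negligible amount from
$|S|^2e^{-i\psi}(U_1\circ\Psi)\overline{V_0\circ\Psi}$. In view of
\eqref{eq:realnodes}, $\im F$ is negligible on $L\cap D_r$.

Next consider the operators
\[
 \mathcal L=\Psi_w\partial_{\bar w}-\Psi_{\bar w}\partial_w,\qquad
 \mathcal RG=B^2\mathcal LG-G\,\mathcal L(B^2)+i(\mathcal L\psi)B^2G .
\]
By the chain rule,
$\mathcal L=(|\Psi_w|^2-|\Psi_{\bar w}|^2)\,\partial_{\bar z}$. Since
$Q_1$ is meromorphic, \eqref{eq:quotient} gives
$\widetilde B\mathcal LF-F\mathcal L\widetilde B+i(\mathcal L\psi)\widetilde BF=0$.
Hence $\mathcal RF$ is negligible on $D_r$.

\smallskip
\textit{Step 3. Expansion in exponentials.}
Define $\mathcal L_0$ and $\mathcal R_0$ by replacing $v,\psi$ with
$v^0,\psi^0$. The formula for $F$ is a holomorphic function of three
independent variables $(w,v,\psi)$, which is moderate for $|w|\le3r$,
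$|v|\le1$, $|\psi|\le1$. In its power series, keep the terms of degree at
most $pE$ in $w$ and of degree less than $p$ in $(v,\psi)$. Then
substitute $v^0$ and $\psi^0$. This gives a function $G\in\mathcal P_m$.
Since $3^{-pE}\le\eta^p$, Cauchy's estimates show that $F-G$ is negligible
in $C^1(D_r)$.

For $j\le pE$ we have $(|w|/3r)^j\le e^{\delta|w|^2/72}$. Also
$d^2=o(E)$. Thus $G$, $B$ and their first derivatives are bounded on
$\bbC$ by a moderate multiple of $e^{\delta|w|^2/50}$. So $G$ and
$\mathcal R_0G$ are bounded by a moderate multiple of $e^{\delta|w|^2/4}$.
For $|w|\ge r$ we have $e^{-\delta|w|^2/4}\le\eta^p$. Together with
Step~2, this shows that $\|G\|_\delta$ is moderate and that
\[
 \sup_{\mu\in L}|\im G(\mu)|e^{-\delta|\mu|^2/2}\quad\text{and}\quad
 \|\mathcal R_0G\|_\delta
\]
are negligible.

Lemma~\ref{lem:linear} now gives $A=\sum_ka_ke_k$ with real-valued
$a_k\in\Pi_m$, such that $\|G-A\|_\delta$ is negligible and
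$\sup_k\|a_ke_k\|_\delta$ is moderate. By the interior estimates,
$\mathcal R_0$ has moderate norm on $\mathcal P_m$ as an operator from
$\|\cdot\|_\delta$ to $\|\cdot\|_{2\delta}$. Hence
$\|\mathcal R_0A\|_{2\delta}$ is negligible. Computing term by term with
$e_ke_l=e_{k+l}$, we get
\[
 \mathcal R_0A=\sum_ks_ke_k,\qquad s_k\in\Pi_{m'} .
\]
Each $s_ke_k$ involves only the $a_le_l$ with $|k-l|\le2d$, so
$\sup_k\|s_ke_k\|_{2\delta}$ is finite. By Lemma~\ref{lem:linear}(i), it
is negligible.

Put $r_1=\sqrt{dr}$, so that $d=o(r_1)$ and $r_1=o(r)$. By
\eqref{eq:atom}, uniformly in $k$ and on $D_{r_1+2}$,
\begin{equation}\label{eq:coeff}
 e^{2|k|}a_ke_k\text{ is moderate and }e^{2|k|}s_ke_k\text{ is negligible}.
\end{equation}

\smallskip
\textit{Step 4. Division by $B$.}
Choose $w_1\in D_{r_1}$ so that, with $z_1=\Psi(w_1)$,
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:dominant} holds for $B$ at $w_1$;
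\item $|U_0(z_1)|\ge\eta^{o(1)}$ and $|W_0(z_1)|\ge\eta^{o(1)}$;
\item the inequalities in (iii) hold at $z_0/R+z_1/n$.
\end{itemize}
Each condition excludes less than a tenth of $D_{r_1}$. For the first,
this holds because $d=o(r_1)$. For the second it follows from
Proposition~\ref{prop:cartan}, \eqref{eq:frame} and \eqref{eq:U0}. For the
third it follows from the choice of $z_0$. By \eqref{eq:lower},
\begin{equation}\label{eq:lower1}
 |Q_1(z_1)|\ge\eta^{o(1)},\qquad|(Q_1'+H'Q_1)(z_1)|\ge\eta^{o(1)} .
\end{equation}

Consider formal series $\sum_kf_ke_k$ with smooth coefficients on
$D(w_1,1)$. We multiply them by the rule $e_ke_l=e_{k+l}$ and
differentiate them term by term. The Leibniz rule holds, and the norms
$\sum_ke^{|k|}\|f_ke_k\|_{C^s}$, $s=1,2$, are submultiplicative up to a
constant. By \eqref{eq:coeff} and the interior estimates, $A$ is moderate
and $\sum_ks_ke_k$ is negligible in these norms.

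The dominant term of $B$ satisfies
$|b_le_l|\ge e^{-d(r_1+2)}=\eta^{o(1)}$ on $D(w_1,2)$, because
$\max_k|b_k|=1$. Expand $1/B$ in a geometric series about this term. By
Lemma~\ref{lem:dominant} and Cauchy's estimates, this gives a formal
inverse $B^{-1}$ with real constant coefficients and moderate norms.
Therefore $AB^{-2}=\sum_kf_ke_k$ has real-valued coefficients and moderate
norms. As formal series,
\[
 \sum_k\bigl(\mathcal L_0+i(\mathcal L_0\psi^0)\bigr)(f_ke_k)
 =B^{-4}\sum_ks_ke_k .
\]
Replacing $\mathcal L_0,\psi^0$ by $\mathcal L,\psi$ costs a negligible
error in the norm with $s=1$.

Regard $g_k=e^{i\psi}f_ke_k$ as a function of $z$ near $z_1$. From now on
all derivatives are taken in $z$. Using also \eqref{eq:quotient}, we have
shown that $\sum_ke^{|k|}\|g_k\|_{C^2}$ is moderate and that
\begin{equation}\label{eq:gk}
 \sum_ke^{|k|}\|\bar\partial g_k\|_{C^1}\quad\text{and}\quad
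 \Big\|Q_1-\sum_kg_k\Big\|_{C^1}\quad\text{are negligible}.
\end{equation}

\smallskip
\textit{Step 5. The curvature.}
Since $f_k$ is real-valued, we can write $g_k=u_ke^{i\Theta_k}$ with $u_k$
real-valued and
\[
 \Theta_k=\theta_k+\psi=\theta_{k+k_0}-\im H .
\]
Put $\sigma_k=e^{-i\Theta_k}\bar\partial g_k$. Because $u_k$ is real, it
satisfies two equations:
\[
 (\bar\partial+i\bar\partial\Theta_k)u_k=\sigma_k,\qquad
 (\partial-i\partial\Theta_k)u_k=\overline{\sigma_k}.
\]
The commutator
$[\partial-i\partial\Theta_k,\bar\partial+i\bar\partial\Theta_k]$ is
multiplication by $\frac i2\Delta\Theta_k=\frac i2\Delta\theta_{k+k_0}$.
It follows that
\begin{equation}\label{eq:comm}
 u_k\,\Delta\theta_{k+k_0}=4\im\bigl((\partial-i\partial\Theta_k)\sigma_k\bigr),
 \qquad
 \partial g_k=e^{i\Theta_k}\overline{\sigma_k}+2i(\partial\Theta_k)g_k .
\end{equation}
Note that $|\partial\Theta_k|\le C(1+|k|)$.

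We claim that
\begin{equation}\label{eq:divisor}
 |\Delta\theta_{k+k_0}(z_1)|\ge\eta^{2N+2}\qquad
 (|k|\le\eta^{-1/2},\ k\ne-k_0).
\end{equation}
If $\eta=n^{-1/2}$, this follows from \eqref{eq:lap} and (iii), since the
corresponding $j$ satisfies $0<|j|\le C(\varepsilon n+n^{1/4})\le n$. If
$\eta=|\omega|\ge n^{-1/2}$, then
$\Delta\theta_{k+k_0}(z_1)=\omega+O((r_1+|k|)/n)$ has modulus at least
$\eta/2$. This proves the claim.

Combine \eqref{eq:gk}, \eqref{eq:comm} and \eqref{eq:divisor}, and recall
that $p=2N+6$. The terms with $|k|>\eta^{-1/2}$ are controlled by the
weight $e^{|k|}$ alone. We obtain
\[
 \sum_{k\ne-k_0}\bigl(|g_k(z_1)|+|\partial g_k(z_1)|\bigr)\le\eta^3 .
\]
If $|k_0|>\eta^{-1/2}$, then also $|g_{-k_0}(z_1)|\le\eta^3$, and so
$|Q_1(z_1)|\le\eta^2$. If $|k_0|\le\eta^{-1/2}$, then
$|H'(z_1)|\le2\eta^{-1/2}$. Since $2i\partial\Theta_{-k_0}=-H'$, the
second identity in \eqref{eq:comm} shows that
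$\partial g_{-k_0}+H'g_{-k_0}$ is negligible. Hence
$|(Q_1'+H'Q_1)(z_1)|\le\eta^2$. Both cases contradict \eqref{eq:lower1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
By homogeneity, \eqref{eq:curv} holds at a point of modulus $1/2$. After
interchanging $\Phi_1$ and $\Phi_2$ if necessary, choose a small disk
$\Omega$ about this point on which $D\Phi$ has bounded inverse,
$|\Delta\Phi_2|\ge c$, and a fixed directional derivative of
$\Delta\Phi_1/\Delta\Phi_2$ is at least $c$.

Put $n=(R/a)^\beta$. Conditions (i) and (ii) of Theorem~\ref{thm:main}
hold with $M$ independent of $a$. For each $j\in\bbZ^2\setminus\{0\}$, the
subset of $\Omega$ where $|j\cdot\Delta\Phi|<n^{-3}$ has area at most
$Cn^{-3}$. Summing over $|j|\le n$ gives (iii) with $N=3$. Finally,
$R/n=a^\beta R^{1-\beta}$ is at most $h_0$ for large $R$ if $\beta>1$, or
if $\beta=1$ and $a\le h_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rings}]
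On the right half-plane take $\Phi=(|z|,K|z|\arg z/2\pi)$. Then
$a\Phi^{-1}(\bbZ^2)$ is contained in the given set, $\det D\Phi=K/2\pi$,
and $\Delta\Phi=|z|^{-1}(1,K\arg z/2\pi)$. Thus \eqref{eq:curv} holds.
\end{proof}

\section{Spirals}\label{sec:spirals}

Theorems~\ref{thm:fermat} and~\ref{thm:power} follow from three lemmas.
We begin with the negative assertions.

\begin{lemma}\label{lem:neg}
The spiral $\mathcal S_\nu(a,\alpha)$ fails Gabor phase retrieval if
$\alpha$ is rational, if $\nu>1/2$, or if $\nu=1/2$ and $a>1$.
\end{lemma}

\begin{proof}
We use Proposition~\ref{prop:real}. For $\alpha=p/q$ take $U=z^q$ and
$V=1$. In the other cases let $z_\ell$ be the points of the spiral. Let
$U$ and $V$ be the products of $1-z^4/z_\ell^4$ over even and over odd
$\ell$. They are linearly independent, and $U\overline V$ vanishes on the
spiral. For $\nu=1/2$, both are bounded by $\cosh(\pi|z|^2/2a^2)$, so they
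lie in $F^2(\bbC)$ when $a>1$. For $\nu>1/2$, we have
$|z_\ell|\ge2\sqrt\ell$ for large $\ell$. The same bound then holds with
$2$ in place of $a$, up to a polynomial factor.
\end{proof}

From now on $\alpha$ is irrational, $\nu\le1/2$ and $\beta=1/\nu$. Call
$\alpha$ \emph{well approximable} if $|\alpha-p/q|<q^{-200}$ for
infinitely many reduced fractions $p/q$. In the next two lemmas, $a>0$ is
arbitrary if $\nu<1/2$, and $a$ is at most a suitable absolute constant if
$\nu=1/2$.

\begin{lemma}\label{lem:dioph}
If $\alpha$ is not well approximable, then $\mathcal S_\nu(a,\alpha)$ does
Gabor phase retrieval.
\end{lemma}

\begin{proof}
Let $p'/q'$ and $p/q$ be consecutive convergents of $\alpha$ with $q'<q$.
Then $|pq'-p'q|=1$, and $|p-q\alpha|$ and $|p'-q'\alpha|$ are less than
$1/q$. Put $n=q$, $R=aq^{2\nu}$, $\Omega=D(1/2,1/4)$ and
\[
 \Phi(\zeta)=
 \begin{pmatrix}1&q(p-q\alpha)\\ q'/q&q(p'-q'\alpha)\end{pmatrix}
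 \begin{pmatrix}\arg\zeta/2\pi\\ |\zeta|^\beta\end{pmatrix}.
\]
The matrix has determinant $\pm1$ and entries of modulus at most $1$. So
condition (ii) of Theorem~\ref{thm:main} holds with $M$ depending only on
$\nu$.

With $\ell=q^2|\zeta|^\beta$ and $x=\arg\zeta/2\pi-\alpha\ell$, we have
$n\Phi=(qx+p\ell,\,q'x+p'\ell)$. If this lies in $\bbZ^2$, then $x$ and
$\ell$ are integers, and $R\zeta=a\ell^\nu e^{2\pi i\ell\alpha}$. This is
condition (i).

For $0<|j|\le n$, put $(p_j,q_j)=j_1(p,q)+j_2(p',q')$. This vector is
nonzero and $|q_j|\le2q^2$. The assumption on $\alpha$ gives
$|p_j-q_j\alpha|\ge c_\alpha q^{-398}$. Hence, for large $q$,
\[
 |j\cdot\Delta\Phi|=\beta^2|\zeta|^{\beta-2}q\,|p_j-q_j\alpha|\ge n^{-400}
 \quad\text{on }\Omega .
\]
Theorem~\ref{thm:main} applies with $N=400$ as soon as
$R/n=aq^{2\nu-1}\le h_0$.
\end{proof}

If $\alpha$ is well approximable, the spiral consists at suitable radii of
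densely sampled arms that are almost straight. Their slight bending is
what gives uniqueness.

\begin{lemma}\label{lem:liouville}
If $\alpha$ is well approximable, then $\mathcal S_\nu(a,\alpha)$ does
Gabor phase retrieval.
\end{lemma}

\begin{proof}
Suppose not. Write $\alpha=p/q+\xi$ with $p/q$ reduced,
$0<|\xi|<q^{-200}$ and $q$ large. Put
\[
 n=|\xi|^{-1/20}\ge q^{10},\qquad R=an^{2\nu},\qquad h=R/n .
\]
Use the notation of Section~\ref{sec:local} with $\theta=1$, a point $z_0$
with $R/2\le|z_0|<R$, and $\varepsilon=3C_1h^2$. If $\nu=1/2$ then $h=a$,
and otherwise $h\to0$ as $q\to\infty$. Below, constants depend only on
$\nu$, and $o(1)$ refers to $\varepsilon\to0$ and $q\to\infty$.

\smallskip
\textit{Step 1. The arms.}
Translate the local variable so that the center of the spiral is at $0$.
The estimates of Section~\ref{sec:local} are then centered at a point
$\zeta_0$ with $t_0:=|\zeta_0|\in[n/2,n]$. Put $\vartheta=2\pi/q$ and
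\[
 \ell(t)=n^2(t/n)^\beta,\qquad
 \Gamma_l(t)=t\,e^{il\vartheta+2\pi i\xi\ell(t)},\qquad l\in\bbZ .
\]
For each $l$ there is an integer $\ell_l$ such that $\Gamma_l(t)$ is a
node whenever $t>0$ and
\[
 \sigma_l(t):=\pi(\ell(t)-\ell_l)/q\in\pi\bbZ .
\]
Let $T=t_0/q$ and $\tau=\sigma_l'(t_0)$. Then $\tau\asymp T\ge n^{9/10}/2$.
Near $\zeta_0$ we have $\xi\ell(t)=O(n^{-18})$, adjacent arms are
$(2\pi+o(1))T$ apart, and consecutive nodes on an arm are
$(\pi+o(1))/\tau$ apart. After a rotation by a multiple of $\vartheta$, we
may assume $|\Gamma_0(t_0)-\zeta_0|\le4T$.

Let $K\ge100$ be an absolute constant to be fixed below, and put
$\rho=2KT$. A disk of radius $\rho$ near $\zeta_0$ contains an arc of an
arm of length $\rho$. The nodes on this arc satisfy the hypothesis of
Lemma~\ref{lem:normal} with $M_1$ depending only on $K$ and $\nu$. We
obtain
\[
 P:=Q-c_0=\gamma e^{\lambda z}U_0/V_0,
\]
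where $U_0,V_0,W_0$ are at most $e^{o(T^2)}$ in modulus on
$D(\zeta_0,\rho)$. Each of them has modulus at least $1$ at some point
within distance $1$ of $\zeta_0$.

\smallskip
\textit{Step 2. Reflection in an arm.}
Let $\kappa$ be an integer nearest to $\im\lambda/\tau$. Then
$|\kappa|\le2|\lambda|/\tau\le C\varepsilon q$. For $l=-1,0,1$, let
$\chi_l$ be the holomorphic extension to $D(t_0,KT)$ of the real function
\[
 \arg\gamma+\im(\lambda\Gamma_l(t))-\kappa\sigma_l(t).
\]
Since $|\lambda|\vartheta\le C\varepsilon\tau$ and
$\sigma_l'=(1+O(K/q))\tau$, we have $|\chi_l'|\le0.6\,\tau$ on this disk.
The holomorphic function
\[
 F_l(t)=e^{i\chi_l(t)}\,U_0(\Gamma_l(t))\,\overline{V_0(\Gamma_l(\bar t))}
\]
is real at the zeros of $\sin\sigma_l$, which are real and simple. Also
$\log|F_l|\le0.6\,\tau|\im t|+o(T^2)$.

We have $|\sin\sigma_l|\le e^{1.1\tau|\im t|}$, and
$|\sin\sigma_l|\ge ce^{0.9\tau|\im t|}$ at distance at least $1/\tau$ from
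the zeros. Using the maximum principle near the zeros, we get
\[
 \log\Big|\frac{F_l-F_l^*}{\sin\sigma_l}\Big|\le-0.3\,\tau|\im t|+o(T^2),
 \qquad|t-t_0|\le KT/2 .
\]
The left side is subharmonic. Comparison with the Poisson integral over
$|t-t_0|=KT/2$ bounds it by $-cK\tau T+o(T^2)$ on $D(t_0,10T)$, with $c$
absolute. We fix $K$ so large that this gives
$|F_l-F_l^*|\le e^{-8\tau T}$ on $D(t_0,10T)$.

On the same disk $|e^{-i\chi_l}|\ge e^{-6\tau T}$. Dividing by $F_l^*$, we
conclude that
\begin{equation}\label{eq:reflect}
 P(\Gamma_l(s))=e^{2i\kappa\sigma_l(s)}\,\overline{P(\Gamma_l(\bar s))}\,
 \bigl(1+O(e^{-\tau T})\bigr)
\end{equation}
for every $s\in D(t_0,10T)$ such that
$|U_0(\Gamma_l(\bar s))V_0(\Gamma_l(s))|\ge e^{-o(T^2)}$.

\smallskip
\textit{Step 3. Three adjacent arms.}
Apply Proposition~\ref{prop:cartan} to $U_0,V_0,W_0$ with $r=20T$ and a
small fixed $\theta$. There are at most $n^2$ exceptional disks, and we
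increase the radius of each by $n^{-2}$. This leaves a set
$I\subset[t_0,t_0+T]$ of measure at least $T/2$ such that, for $t\in I$,
all three functions have modulus at least $e^{-o(T^2)}$ on the disks
$D(\Gamma_{\pm1}(t),n^{-2})$. On the concentric disks of half the radius,
\eqref{eq:normal} and the gradient estimate for harmonic functions give
\begin{equation}\label{eq:logder}
 |P'/P|+|P''/P'|\le Cn^4,\qquad|P'/P|\ge e^{-o(T^2)} .
\end{equation}

For $t\in I$, solve $\Gamma_0(s)=\Gamma_1(t)$ with
$s=te^{i\vartheta}+O(n^{-17})$. Then $s\in D(t_0,10T)$ and
$\ell(s)=\ell(t)e^{i\beta\vartheta}+O(n^{-16})$. The definition of the
arms gives
\[
 \log\frac{\Gamma_0(\bar s)}{\Gamma_{-1}(t)}
 =4\pi i\xi\bigl(\ell(\bar s)-\ell(t)\bigr).
\]
Hence $\Gamma_0(\bar s)=\Gamma_{-1}(t+u)$, where
$u=4\pi i\xi t\ell(t)(e^{-i\beta\vartheta}-1)+O(n^{-35})$. In particular,
\begin{equation}\label{eq:offset}
 |u|\le Cn^{-17},\qquad|\im u|\ge cn^{-17}q^{-2}\ge n^{-18}.
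\end{equation}
Thus the reflection of $\Gamma_1(t)$ in the middle arm is close to the
third arm, but not on it.

Use \eqref{eq:reflect} with $l=0$ at $s$, and with $l=\pm1$ at $t$. By
\eqref{eq:logder} and \eqref{eq:offset}, modulo $2\pi$ and up to
$O(n^{-13})$,
\[
 4\kappa\re\sigma_0(s)\equiv2\arg P(\Gamma_1(t))+2\arg P(\Gamma_{-1}(t))
 \equiv2\kappa\bigl(\sigma_1(t)+\sigma_{-1}(t)\bigr).
\]
So for all $t\in I$, the number
$4\pi\kappa(1-\cos\beta\vartheta)\ell(t)/q$ lies within $O(n^{-13})$ of a
fixed residue class modulo $2\pi$. If $\kappa\ne0$, its derivative in $t$
has modulus at least $cn/q^3$ and varies by a factor $1+o(1)$ on
$[t_0,t_0+T]$. Then $I$ would have measure $o(T)$. Therefore $\kappa=0$.

Fix $t\in I$ and put $f=P\circ\Gamma_{-1}$. Write $\approx$ for equality
up to a factor $1+O(e^{-\tau T})$. Using \eqref{eq:reflect} with $l=-1$,
$0$, $1$ and $0$ in turn, we find
\[
 f(t+\bar u)\approx\overline{f(t+u)}\approx P(\Gamma_1(t))
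 \approx\overline{P(\Gamma_1(t))}\approx f(t+u).
\]
Hence $|f(t+u)-f(t+\bar u)|\le Ce^{-\tau T}|f(t)|$. On the other hand,
\eqref{eq:logder} and \eqref{eq:offset} give
\[
 |f(t+u)-f(t+\bar u)|\ge|\im u|\,|f'(t)|\ge n^{-18}e^{-o(T^2)}|f(t)| .
\]
Since $f(t)\ne0$, $\tau\asymp T$ and $\log n=o(T^2)$, this is a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fermat} and~\ref{thm:power}]
Lemma~\ref{lem:neg} gives the negative assertions. Lemmas~\ref{lem:dioph}
and~\ref{lem:liouville} give the positive ones, with $a_0$ the smaller of
their two constants.
\end{proof}

\begin{remark}
The proofs use only samples far from the origin, so the positive results
remain true after any bounded part of the sampling set is removed. They
also give results on $L^2(\bbR^d)$: the argument for
\cite[Theorem~6.1]{CLS} shows that a product of $d$ planar phase retrieval
sets does Gabor phase retrieval. We have not computed a numerical value of
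$a_0$. Its best value, which is at most $1$, remains open.
\end{remark}

\end{document}
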